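# Hardness of Learning a Halfspace with Massart Noise with respect to Gaussian Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning a halfspace with an arbitrary threshold to error $\mathsf{opt}+\epsilon$, when the examples are standard Gaussian in $\mathbb R^d$ and each label is flipped with an unknown probability at most $\eta$ (Massart noise). Assume that learning $k$-sparse parities with noise on $n$ variables takes time $n^{\Omega(k)}$. For $\epsilon=1/d$ we prove:

- For every constant $\eta>0$, every learner, proper or not, needs time $d^{\Omega(\log^{1/11}d)}$. To our knowledge this is the first superpolynomial lower bound for the problem that applies to all algorithms.
- For $\eta=1/2-1/d$, every learner needs time $d^{\Omega(\log d/\log\log d)}$. For $\eta=1/2$ the same holds even for halfspaces through the origin.

Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [DKK+22] gave a $d^{O(\log(1/\epsilon))}$-time algorithm for constant $\eta$. Their matching lower bound covers only *statistical-query* algorithms.

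## 1 Introduction

A halfspace is a function $x\mapsto \mathbf 1[w\cdot x\ge\tau]$ on $\mathbb R^d$. It is *homogeneous* if $\tau=0$. In the Massart model [MN06], the label of $x$ is flipped with an unknown probability $\eta(x)\le\eta$. The learner must reach error $\mathsf{opt}+\epsilon$, where $\mathsf{opt}$ is the error of the target. Under Gaussian marginals, homogeneous halfspaces can be learned in time $\mathrm{poly}(d,1/\epsilon,1/(1-2\eta))$ [DKTZ20, ZSA20]. For general halfspaces and constant $\eta$, the best known running time is $d^{O(\log(1/\epsilon))}$ [DKK+22].

Is there a polynomial-time algorithm for general halfspaces? The evidence against one has been the statistical-query (SQ) lower bound of [DKK+22]. Such evidence is not conclusive, since lattice algorithms beat SQ bounds for some Gaussian hidden-direction problems [ZSWB22]. The known reductions from standard assumptions give up either the Gaussian marginal or the Massart condition. Here we keep both.

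### 1.1 Our Results

Our main result rules out polynomial time at every positive noise rate.

**Theorem 1** (Informal version of Theorem 3). *Assume that learning sparse parities with noise is hard. For every constant $\eta>0$, learning halfspaces with $\eta$-Massart noise and Gaussian marginals to error $\mathsf{opt}+1/d$ takes time $d^{\Omega(\log^{1/11}d)}$.*

To exclude polynomial time, it is enough to assume that no fixed polynomial bounds the time to learn $k$-sparse noisy parities for all constants $k$. When every label is flipped with the *same* probability, general halfspaces can be learned in polynomial time (see [DDK+23]). This gives a separation.

**Corollary 1.** *Under the same assumption, Massart noise is superpolynomially harder than random classification noise for Gaussian halfspaces, at every constant rate $\eta\in(0,1/2)$.*

Near $\eta=1/2$ we recover the exponent of the SQ bound up to a factor $\log\log d$.

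**Theorem 2** (Informal version of Theorem 4). *Under the same assumption, error $\mathsf{opt}+1/d$ takes time $d^{\Omega(\log d/\log\log d)}$ for general halfspaces with $\eta=1/2-1/d$, and for homogeneous halfspaces with $\eta=1/2$.*

### 1.2 Our Techniques

**The Gaussian lift.** We start from the reduction of Goel, Karmalkar and Klivans [GKK19] for ReLU regression, which builds on Klivans and Kothari [KK14]. It turns each Boolean coordinate of a parity example into a Gaussian with that sign, and shows that a ReLU correlates with the lifted parity. Dropping a relevant coordinate destroys the correlation, and this identifies the parity.

Correlation is not enough here, because the Massart condition must hold pointwise. The effect of dropping a coordinate is now an obstacle. If $w$ is spread over $k$ coordinates, any $k-1$ of them can push $x$ deep into the halfspace, and the label must respond. A lifted parity does not respond.

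**Two lifts.** We replace the correlation lemma by an approximate identity. A small perturbation $F$ of the indicator of a biased halfspace satisfies $F\approx G+G'$. Each of $G$ and $G'$ behaves like a lifted parity, but they do so in *different orthonormal coordinate systems*. One parity instance makes labels governed by $F$ indistinguishable from labels governed by $F-G$. A second makes labels governed by $G'$ indistinguishable from independent labels. After a random rotation, the two middle distributions are statistically close.

**Constant noise.** A direct lift moves the label probabilities only slightly, which suffices for Theorem 2. Theorem 1 needs a jump from below $\eta$ to above $1-\eta$. We arrange that $G$ is large only when all $k$ relevant blocks of coordinates lie in rare sets. On that event, many parity examples together simulate a communication protocol among the blocks, and the protocol computes the jump. A small correction outside the rare sets keeps the marginal exactly Gaussian.

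### 1.3 Related Work

Without distributional assumptions, error $\eta+\epsilon$ is achievable in polynomial time [DGT19]. SQ lower bounds for doing better appear in [CKMY20, DK22, NT22], and hardness under Learning with Errors (LWE) in [DKMR22]. The marginals in these results are not Gaussian.

Under Gaussian marginals, hardness of *agnostic* learning is known from sparse parities [KK14, GKK19] and from LWE [Tie23, DKR23, HJ26]. The Bayes classifier in those instances is a parity or a periodic function, so they are not Massart instances. The SQ bound of [DKK+22] uses the hidden-direction method of [DKS17]. Our instances have the same form, and we use the idea of [DKK+22] for passing to homogeneous halfspaces.

We also use Nisan's protocol for threshold gates [Nis93]. Rotating a sparse secret into a random direction appears in [GVV22]. Our samplers are in the spirit of the rejection kernels of [BBH18].

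## 2 Preliminaries

Let $\gamma$ be the standard Gaussian measure and $\|f\|_1=\mathbb E_\gamma|f|$. Throughout, $n$ is sufficiently large and
$$t=\sqrt{\ln n},\qquad 10\le k\le t^2,\qquad d=n^4 .$$
The exponent in $\mathrm{poly}(n)$ never depends on $k$. As is customary, we describe reductions using exact real numbers.

**Massart learning.** Labels lie in $\{0,1\}$.

**Definition 1.** A distribution of $(x,y)$ with $x\sim N(0,I_d)$ is *$\eta$-Massart* for a halfspace $H$ if $\Pr[y\ne\mathbf 1_H(x)\mid x]\le\eta$ for all $x$. A learner runs in time $\mathcal T(d,1/\epsilon)$ if, on every such distribution, it outputs within that time a hypothesis that has error at most $\mathsf{opt}+\epsilon$ with probability $2/3$. The hypothesis may be any function that can be evaluated in the same time.

**Learning sparse parities with noise.** Fix a constant $\nu\in(0,1/2)$.

**Definition 2** ($k$-SLPN). Examples are pairs $(z,\sigma)$, where $z$ is uniform in $\{\pm1\}^n$ and $\sigma$ is $\prod_{a\in S}z_a$, flipped with probability $\nu$. The task is to find the unknown set $S$, which has size $k$.

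The best known algorithm takes time about $n^{0.8k}$ [Val15]. We make the assumption of [KK14, GKK19].

**Assumption 1.** For $k\le\ln n$, solving $k$-SLPN requires time $n^{\Omega(k)}$.

We also use *block examples* $(z,\sigma)$, with $z$ uniform in $\{\pm1\}^{k\times n}$. In the *planted* case, $\sigma$ is $\prod_i z_{i,s_i}$ flipped with probability $\nu$, for a secret $s\in[n]^k$. In the *null* case, $\sigma$ is an independent uniform sign.

**Gaussian lifts.** A *splitting* of a Euclidean space is an orthogonal decomposition $Z=E_0\oplus\dots\oplus E_k$ with $\dim E_0=1$ and $\dim E_i\le n^2$. Write $x=(x_0,\dots,x_k)$. An integrable function is *parity-like* if its Gaussian average over $x_i$ vanishes for each $i\in[k]$. The lifted parity $\prod_i\mathsf{sign}(x_i)$ of [KK14, GKK19] is the basic example.

**Definition 3.** A *lift for $(P,P_0)$* is a $\mathrm{poly}(n)$-time procedure that takes $x_0$ and fresh block examples. It returns a label $y$ and vectors $x_{i,a}\in E_i$ for $i\in[k]$, $a\in[n]$. In both cases, and for every $x_0$, the vectors are independent standard Gaussians. Given them, $y$ has mean $P(x_0,x_{1,s_1},\dots,x_{k,s_k})$ in the planted case and $P_0(x_0)$ in the null case.

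A mixture of lifts is a lift. For $P:Z\to[0,1]$, define the experiment $\mathcal D_P$ as follows. Draw one uniformly random linear isometry $U:Z\to\mathbb R^d$. Then draw independent examples with $x\sim N(0,I_d)$ and $\mathbb E[y\mid x]=P(U^{\top}x)$.

Run a lift with Gaussian $x_0$, concatenate $x_0$ and the vectors, and pad with Gaussians to dimension $d$. Apply one random rotation to all examples. The result is exactly $\mathcal D_P$ in the planted case, whatever the secret, and $\mathcal D_{P_0}$ in the null case. Note that *$\mathcal D_P$ does not depend on the splitting*.

**Weight.** The following quantity measures the cost of lifting a function.

**Definition 4.** A function $f$ has *weight* $W$ for a splitting if
$$f(x)=W\cdot\mathbb E\prod_{i=1}^k f_i(x_0,x_i)$$
for a random tuple of complex functions with $|f_i|\le1$ that can be sampled and evaluated in time $\mathrm{poly}(n)$. It has weight $W$ *up to error $\zeta$* if it is within $\zeta$ of such a function in $\|\cdot\|_1$.

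A function of weight $W$ also has every larger weight. Weights add under sums and multiply under products. Our sums will have $\mathrm{poly}(n)$ explicit terms or be averages over explicit distributions, so efficiency is preserved.

An *equality test* is a function $\mathbf 1[\sum_{i=1}^k n_i(x_0,x_i)=0]$ with efficiently computable integers $n_i$. It equals $\int_0^1\prod_i e^{2\pi\mathrm i\xi n_i}d\xi$, so it has weight 1, and its complement has weight 2. Summing over leaves, a decision tree of equality tests of depth $D$ has weight $3^D$.

**Fact 1** (after [Nis93]). *For any splitting, every halfspace is computed outside a set of measure $n^{-4k}$ by a tree of equality tests of depth $O(k\log t)$.*

**Shifts.** Define
$$T_vf(x)=f(x-v)\,e^{v\cdot x-\|v\|^2/2},\qquad \partial_vf=\tfrac{d}{d\lambda}T_{\lambda v}f\big|_{\lambda=0}=(v\cdot x)f-v\cdot\nabla f .$$
The operator $T_v$ translates the measure $f\gamma$ by $v$. It therefore preserves $\mathbb Ef$ and $\|f\|_1$, and $T_vT_{v'}=T_{v+v'}$. We apply $\partial_v$ only to functions that are smooth along $v$ and grow at most exponentially. All these operators commute, and $\partial_v$ is linear in $v$. For $v\in E_i$, both $(1-T_v)f$ and $\partial_vf$ have average zero over $x_i$.

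**Fact 2.** *Let $\Pi$ be an intersection of $J$ halfspaces, where $1\le J\le k^2+3$. Let $Q$ be a product of at most $10k$ linear forms of unit norm. Suppose that*
$$\gamma\{x\in\Pi: v\cdot x+\|v\|^2/2>\kappa\}\le n^{-8k}.$$
*Then, for any splitting, $T_v(\mathbf 1_\Pi Q)$ has weight $e^\kappa t^{O(Jk)}$ up to error $(1+e^\kappa)t^{O(k)}n^{-4k}$.*

Both facts are proved in Appendix A.

## 3 Hardness of Learning with Constant Massart Noise

We first construct two splittings of one space and decompose a halfspace across them. We then lift the two parts and give the reduction.

Let $r\in[n,2n)$ be a power of two. Let $Z$ have an orthonormal basis consisting of $w$ and vectors $e_{c,l}$, where $c=(i,j)\in[k]^2$ is a *cell* and $l\in[r]$. The vectors
$$g_0=w,\qquad g_l=\frac1k\sum_c e_{c,l}\quad(l\in[r])$$
are orthonormal. Let $\mathsf O$ be the orthogonal map that sends $g_l$ to $g_{l-1}$, sends $g_0$ to $g_r$, and fixes their orthogonal complement. Then
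$$\mathsf Oe_{c,l}=e_{c,l}+(g_{l-1}-g_l)/k. \tag{1}$$
The *row splitting* and the *column splitting* are
$$E_0=\mathbb Rw,\quad E_i=\mathrm{span}_{j,l}\{e_{(i,j),l}\}\qquad\text{and}\qquad E'_0=\mathbb R\,\mathsf Ow,\quad E'_j=\mathrm{span}_{i,l}\{\mathsf Oe_{(i,j),l}\}.$$
A *row function* is a function that is parity-like for the row splitting. A *column function* is defined likewise. Weights of primed objects refer to the column splitting.

For a power of two $M$, let $\omega_M=(g_1+\dots+g_M)/M$ and $\Delta_M=\omega_M-\omega_{2M}$. Both have norm at most $M^{-1/2}$. Fix a power of two $r_0\in[2^{11}k,2^{12}k)$ and put
$$\omega=\omega_{r_0},\qquad u=w-\omega .$$

**Claim 1.** *There is $\theta\in[1/(64k^{3/2}),1/k]$ such that for every cell $c=(i,j)$:*

*(a) $\theta u=p'_c-p_c$ for unit vectors $p_c\in E_i$ and $p'_c\in E'_j$. Each of the families $(p_c)$ and $(p'_c)$ is orthonormal.*

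*(b) For $M\le r/2$, $\Delta_M$ is the sum of a vector in $E_i$ and a vector in $E'_j$. Both are orthogonal to $w$ and have norm at most $k\sqrt M$.*

*Proof.* Let $v=\sum_{l\ge0} v_lg_l$ with $\sum_l v_l=0$. Put $V_l=v_0+\dots+v_{l-1}$ and $\ell_c=k\sum_{l\ge1}V_le_{c,l}$. Then $\ell_c\in E_i$ and $\mathsf O\ell_c\in E'_j$. By (1), $v=\mathsf O\ell_c-\ell_c$.

For $v=u$ we have $V_l=1-(l-1)/r_0$ for $l\le r_0$, and $V_l=0$ afterwards. Hence $k\le\|\ell_c\|\le k\sqrt{r_0}$. Take $\theta=1/\|\ell_c\|$, $p_c=\theta\ell_c$ and $p'_c=\mathsf Op_c$.

For $v=\Delta_M$ we have $|V_l|\le1/2$ for $l\le2M$, and $V_l=0$ afterwards. Both $v$ and $\ell_c$ are orthogonal to $w$, so $\mathsf O\ell_c$ is too. ∎

Define the *rare sets*
$$R_i=\{x_i\in E_i:\max_j|p_{(i,j)}\cdot x_i|\ge\theta t/4\},$$
and define $R'_j\subseteq E'_j$ in the same way from the vectors $p'_{(i,j)}$, $i\in[k]$. They all have the same measure
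$$\rho\le2ke^{-\theta^2t^2/32}.$$
A set $\Omega\subseteq Z$ is *row-rare* if every $x\in\Omega$ has $x_i\in R_i$ for all $i\in[k]$. *Column-rare* sets are defined likewise.

The next lemma takes the place of the correlation lemma of [GKK19].

**Lemma 1** (Halfspace Decomposition Lemma). *Let $k\le t^{2/11}$, $\tau\ge t$ and $H=\{w\cdot x\ge\tau\}$. There are an explicit function $F$ of $w\cdot x$, a row function $G$ and a column function $G'$ such that*
$$\mathbb EF=0,\qquad |F-\mathbf 1_H|\le t^{-k},\qquad \|F-G-G'\|_1\le n^{-3k}.$$
*Moreover, there are a row-rare set $\Omega\subseteq H$ and a column-rare set $\Omega'\subseteq H$ such that $G-\mathbf 1_\Omega$ and $G'-\mathbf 1_{\Omega'}$ have weight $t^{-k}$ up to error $n^{-3k}$. Each set is a Boolean combination of $k^2+3$ halfspaces.*

*Proof.* Set $m=12k$, $h=\theta^2t/(4m)$, $A=T_{-hu}$ and $B=T_{-hw}$. Define
$$F=(1-B)^m\mathbf 1_H .$$
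This function has mean zero and depends only on $w\cdot x$. Since $mh\le t$, we have $0\le B^q\mathbf 1_H\le e^{-qht+q^2h^2/2}\le e^{-qht/2}$ for $q\le m$. Thus
$$|F-\mathbf 1_H|\le(1+e^{-ht/2})^m-1. \tag{2}$$
Here $ht=\Omega(t^2/k^4)=\Omega(t^{14/11})$, so the right side is at most $t^{-k}$.

Expand $(1-B)^m=((1-A)+(A-B))^m$, and separate the terms with at least $2k$ factors $1-A$. This gives $F=F_1+F_2$, where
$$F_1=(1-A)^{2k}\,\Phi(A,B)\mathbf 1_H,\qquad F_2=(A-B)^{10k}\,\Psi(A,B)\mathbf 1_H. \tag{3}$$
The polynomials $\Phi$ and $\Psi$ have degrees at most $10k$ and $2k$. The absolute values of the coefficients of each sum to at most $4^m$, and $\Phi(0,0)=1$.

Let $H_0=H\cap\{|\omega\cdot x|\le t/8\}$. The choice of $r_0$ gives $\gamma(H\setminus H_0)\le2n^{-16k}$. Call $-h(u+\lambda\omega)$, for $\lambda\in[0,1]$, a *basic step*. Both $A$ and $B$ shift by basic steps. Every basic step $v$ satisfies
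$$\|v\|\le2h,\qquad v\cdot x\le-7ht/8\quad\text{for }x\in H_0. \tag{4}$$

We decompose $F_1$ and $F_2$ using the following observation.

**Claim 2.** *Suppose that each of $2k$ operators can be written, for each cell, as a row summand plus a column summand, and that all summands commute. Then their product expands into $4^k$ terms. Each term contains row summands from cells in all $k$ rows, or column summands from cells in all $k$ columns.*

*Proof.* Expand one factor at a time. In a term that so far has $i-1$ row summands and $j-1$ column summands, split the next factor at the cell $(\min(i,k),\min(j,k))$. In each final term, one kind of summand occurs at least $k$ times. Its first $k$ occurrences cover all rows or all columns. ∎

In our applications, a row summand at $(i,j)$ has a factor $1-T_v$ or $\partial_v$ with $v\in E_i$. A column summand has such a factor with $v\in E'_j$. So each term yields a row function or a column function. We call it a *row term* or a *column term* accordingly, breaking ties arbitrarily.

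The next claim is stated for general $h$ and $k$, so that Section 4 can reuse it.

**Claim 3.** *Let $0<h\le t$ and $\kappa\le0$. Suppose every sum $v$ of between 1 and $m$ basic steps has $v\cdot x+\|v\|^2/2\le\kappa$ on $H_0$. Then $F_2$ is within $t^{O(k)}n^{-4k}$ in $\|\cdot\|_1$ of the sum of a row function and a column function. Each has weight $e^\kappa t^{O(k)}$ up to error $t^{O(k)}n^{-4k}$.*

*Proof.* We have $A-B=h\,\partial_\omega\int_0^1T_{-h(u+\lambda\omega)}\,d\lambda$. So $F_2$ is a signed mixture, of total mass $t^{O(k)}$, of functions $\partial_\omega^{10k}T_v\mathbf 1_H$ with $v$ as in the hypothesis.

Write
$$\omega=\Delta_{r_0}+\Delta_{2r_0}+\dots+\Delta_{r/2}+\omega_r .$$
Give $\Delta_M$ the *scale* $M$, and give $\omega_r$ the scale $r$. Expanding $\partial_\omega^{10k}$ produces at most $(2t^2)^{10k}$ monomials. The *size* of a monomial is the product of the norms of its $10k$ directions.

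A monomial with fewer than $2k$ factors $\partial_{\Delta_M}$ has size at most $r^{-4k}\le n^{-4k}$. Discard these monomials.

In any other monomial, apply Claims 1(b) and 2 to the $2k$ factors of smallest scale. A factor of scale $M$ now contributes at most $k\sqrt M$ to the size if it was split, and at most $M^{-1/2}$ otherwise. The $8k$ unsplit factors have scales at least as large as the split ones. Every resulting row or column term therefore has size at most $k^{2k}$.

All directions involved are orthogonal to $w$. For unit vectors $v_1,\dots,v_{10k}\perp w$,
$$\partial_{v_1}\cdots\partial_{v_{10k}}T_v\mathbf 1_H=T_v\big(\mathbf 1_H\cdot\partial_{v_1}\cdots\partial_{v_{10k}}1\big).$$
By induction, the Hermite polynomial $\partial_{v_1}\cdots\partial_{v_{10k}}1$ is a sum of at most $(10k)!$ products of unit linear forms, with coefficients in $[-1,1]$. Its $L^1$ norm is $t^{O(k)}$, which bounds the discarded part. Fact 2 with $\Pi=H$ bounds the weights of the remaining terms. ∎

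We now decompose $F_1$. Replacing $H$ by $H_0$ changes it by at most $2^{O(k)}n^{-16k}$ in $\|\cdot\|_1$. Partition $H_0$ into the sets
$$\Pi_I=\{x\in H_0:\ p_c\cdot x\le-\theta t/4\text{ exactly for the cells }c\in I\},\qquad I\subseteq[k]^2 .$$
If $x\in\Pi_I$ and $c\notin I$, then $p'_c\cdot x=p_c\cdot x+\theta u\cdot x\ge\theta t/4$.

Fix $I$ and let $\beta=h/\theta$. Put
$$(v_c,\bar v_c)=\begin{cases}(\beta p_c,\,-\beta p'_c)&c\in I,\\(-\beta p'_c,\,\beta p_c)&c\notin I.\end{cases}$$
Then $v_c+\bar v_c=-hu$, so
$$1-A=(1-T_{v_c})+T_{v_c}(1-T_{\bar v_c}). \tag{5}$$
One summand is a row summand and the other is a column summand. The second equals $T_{v_c}-A$.

Apply Claim 2 to $(1-A)^{2k}\Phi(A,B)\mathbf 1_{\Pi_I}$, and multiply out each row or column term. Altogether we obtain $2^{O(k)}$ functions $\pm T_v\mathbf 1_{\Pi_I}$. Each $v$ is a sum of $q\le m$ steps, each of which is a basic step or some $v_c$.

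Every such step has norm at most $\beta$, and inner product at most $-ht/4$ with every $x\in\Pi_I$. Also $m\beta^2=ht/4$. For $q\ge1$ and $x\in\Pi_I$ it follows that
$$v\cdot x+\|v\|^2/2\le-qht/4+q^2\beta^2/2\le-ht/8. \tag{6}$$
In particular, Claim 3 applies with $\kappa=-ht/8$.

The case $q=0$ contributes exactly $\mathbf 1_{\Pi_I}$. It arises only in the term that always takes the first summand of (5). If that is a row term, then $I$ meets every row, so $\Pi_I$ is row-rare. Otherwise every column contains a cell outside $I$, so $\Pi_I$ is column-rare. Let $\Omega$ and $\Omega'$ be the unions of the sets $\Pi_I$ of these two kinds.

Let $G$ be the sum of all row terms from $F_1$ and $F_2$, and let $G'$ be the sum of all column terms. By (6), Fact 2 and Claim 3, both $G-\mathbf 1_\Omega$ and $G'-\mathbf 1_{\Omega'}$ have weight
$$2^{k^2}t^{O(k^3)}e^{-ht/8}=\exp\big(O(t^{6/11}\log t)-\Omega(t^{14/11})\big)\le t^{-k}$$
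up to error $2^{k^2}t^{O(k)}n^{-4k}\le n^{-3k}$. The discarded parts also total at most $n^{-3k}$. ∎

Two lifting lemmas, proved in Appendix B, handle the two parts of $G$. Each holds for either splitting.

**Lemma 2** (Lifting small functions). *Let $f$ be real and parity-like, with weight $(1-2\nu)4^{-k}$ up to error $\zeta$. Then there is a lift for $((1+\tilde f)/2,\,1/2)$, where $\|\tilde f-f\|_1\le2^k\zeta$.*

**Lemma 3** (Lifting rare sets). *Let $k\le t^{2/11}$, and let $\Omega$ be a row-rare Boolean combination of $k^2+3$ halfspaces. There are a computable constant $\pi\in[0,t^{-k}]$, a row function $K$ and a lift for $(\pi+K,\pi)$. The function $K-\mathbf 1_\Omega$ has weight $3t^{-k}$ up to error $n^{-3k}$. The same holds for columns.*

We now state the reduction. As in [GKK19], it finds the parity by dropping one variable at a time.

---

**Algorithm 1.** Learning sparse parities with noise using a Massart learner

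**Input:** $k$-SLPN examples, a learner $\mathcal A$, two lifts, and a number $\mu$.
**Output:** The set of relevant variables.

For each of the two lifts, repeat the following $10n$ times.

1. Assign each variable $a\in[n]$ a random block $i(a)\in[k]$. Form block examples by placing $z_a$ at position $(i(a),a)$ and fresh random signs elsewhere.
2. Define a *test* as follows. Generate examples in $\mathbb R^d$ from the lift and a fresh rotation. Run $\mathcal A$ with $\epsilon=1/d$. Accept if its hypothesis has error at most $\mu-2/d$ on $O(d^2)$ further examples. Reject if a time bound is exceeded.
3. Estimate the acceptance probability of the test to within $1/20$. For each $a\in[n]$, do the same with $z_a$ replaced by fresh random signs.
4. Let $V$ be the set of variables whose replacement changes the estimate by more than $1/8$. Return $V$ if its parity has correlation at least $(1-2\nu)/2$ with the labels of $n$ fresh examples.

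---

**Theorem 3.** *Fix $\eta,\nu\in(0,1/2)$. Suppose halfspaces with $\eta$-Massart noise and Gaussian marginals can be learned in time $\mathcal T(d,1/\epsilon)$. Then for $10\le k\le(\ln n)^{1/11}$, $k$-SLPN can be solved in time $\mathrm{poly}(n)\cdot\mathcal T(n^4,n^4)$.*

*In particular, Assumption 1 implies $\mathcal T(d,d)\ge d^{\Omega(\log^{1/11}d)}$.*

*Proof.* We may assume $\mathcal T(d,d)\le n^k$, since otherwise exhaustive search is fast enough. Apply Lemma 1 with $\tau=t$, and set
$$\mu=\eta/2,\qquad \alpha=1-\eta,\qquad P=\mu+\alpha F .$$

**Claim 4.** *The test accepts $\mathcal D_P$ with probability at least $0.65$, and accepts $\mathcal D_\mu$ with probability at most $0.01$.*

*Proof.* Since $|F-\mathbf 1_H|\le t^{-k}$, we have $P\in[1-\eta,1]$ on $H$ and $P\in[0,\eta]$ elsewhere. So $\mathcal D_P$ is $\eta$-Massart for every choice of isometry. Since $\mathbb EF=0$ and $\gamma(H)=n^{-1/2-o(1)}$,
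$$\mathsf{opt}=\mu-\mathbb E[\mathbf 1_H(2P-1)]\le\mu-(1-2\eta)\gamma(H)\le\mu-4/d .$$
With probability $2/3$ the hypothesis thus has error at most $\mu-3/d$. Under $\mathcal D_\mu$ the label is independent of $x$, so every hypothesis has error at least $\mu$. Hoeffding's inequality gives the claim. ∎

**Claim 5.** *There are a lift for $(P_1,P)$ in the row splitting and a lift for $(P_2,\mu)$ in the column splitting, with $\|P_1-P_2\|_1\le n^{-2k}$.*

*Proof.* Let $(\pi,K)$ and $(\pi',K')$ be given by Lemma 3 for $\Omega$ and $\Omega'$. In the row splitting, $F$ and $\mathbf 1_H$ are known functions of $x_0$. Since $\Omega\subseteq H$, the row function
$$G-\mathbf 1_HK=(G-\mathbf 1_\Omega)-\mathbf 1_H(K-\mathbf 1_\Omega)$$
has weight $4t^{-k}$ up to error $2n^{-3k}$. So does the column function $G'-K'$. For large $n$, Lemma 2 applies to any fixed multiple of either function.

Define each lift as a mixture of three procedures.

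| Probability | Row lift | Column lift |
|---|---|---|
| $\alpha$ | Lemma 3 for $\Omega$, with $y$ replaced by $\mathbf 1_H\cdot(1-y)$ | Lemma 3 for $\Omega'$ |
| $\eta/2$ | Lemma 2 for $-\frac{4\alpha}\eta(G-\mathbf 1_HK)$ | Lemma 2 for $\frac{4\alpha}\eta(G'-K')$ |
| $\eta/2$ | Fresh Gaussians, and a label of mean $\frac12+\frac{2\alpha}\eta(F-\mathbf 1_H+\pi\mathbf 1_H)$ | Fresh Gaussians, and a label of mean $\frac12-\frac{2\alpha}\eta\pi'$ |

The means in the last line lie in $[0,1]$. Adding the three contributions, the null means are exactly $P$ and $\mu$. The planted means are within $O(2^kn^{-3k})$, in $\|\cdot\|_1$, of $\mu+\alpha(F-G)$ and $\mu+\alpha G'$. By Lemma 1, these two functions are within $n^{-3k}$ of each other. ∎

Consider the four experiments
$$\mathcal D_P,\quad\mathcal D_{P_1},\quad\mathcal D_{P_2},\quad\mathcal D_\mu .$$
The test uses at most $n^k+O(n^8)$ examples. Couple the middle two experiments by using the same isometry and the same points. By Claim 5, their acceptance probabilities differ by $o(1)$. By Claim 4, the acceptance probabilities therefore differ by at least $1/4$ for the first pair or for the last pair. These pairs are the null and planted outputs of the two lifts. Fix a lift that has this gap.

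With probability $k!/k^k\ge1/n$, Step 1 puts the variables of $S$ in distinct blocks. The block examples are then planted. Replacing $z_a$ leaves them planted if $a\notin S$, and makes them null if $a\in S$. With $O(\log n)$ runs per estimate, Step 4 finds $V=S$ with high probability.

Every other parity has correlation zero with the labels, so with high probability no wrong set is returned. The total time is $\mathrm{poly}(n)\cdot\mathcal T(d,d)$. ∎

## 4 Noise Rates Close to 1/2

When a weak signal suffices, we do not need rare sets, and $k$ can be much larger. Let $c_0>0$ be a small absolute constant. In this section $k\le c_0t^2/\ln t$, so each factor $t^{O(k)}$ below is at most $n$.

**Lemma 4.** *Let $\tau\ge t$ and $H=\{w\cdot x\ge\tau\}$. There are an explicit function $F$ of $w\cdot x$, a row function $G$ and a column function $G'$ such that*
$$\mathbb EF=0,\qquad|F-\mathbf 1_H|\le1/4,\qquad\|F-G-G'\|_1\le n^{-3k}.$$
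*Both $G$ and $G'$ have weight $n^2$ up to error $n^{-3k}$.*

*Proof.* Define $F=F_1+F_2$ as in (3), now with $h=t/(4m)$. Then $e^{-ht/2}=e^{-t^2/(96k)}\le t^{-3}$, so (2) gives $|F-\mathbf 1_H|\le1/4$.

Let $v$ be a nonnegative combination of basic steps whose coefficients sum to $q\le m$. By (4), $\|v\|\le t/2$, and on $H_0$,
$$v\cdot x+\|v\|^2/2\le-7qht/8+2q^2h^2\le0. \tag{7}$$
So Claim 3 with $\kappa=0$ handles $F_2$.

For $F_1$, put $L=\lceil t^8\rceil$ and $\beta=h/(\theta L)$. Then $2k\beta\le1/t$. For every cell $c$,
$$1-A=\Big[(1-T_{\beta p_c})+T_{\beta p_c}(1-T_{-\beta p'_c})\Big]\sum_{l=0}^{L-1}T_{-(l/L)hu}.$$
Claim 2 writes $F_1$ as a row function plus a column function. Each is a sum of $t^{O(k)}$ functions $\pm T_{v+v'}\mathbf 1_H$, with $v$ as in (7) and $\|v'\|\le1/t$. On $H_0$,
$$(v+v')\cdot x+\|v+v'\|^2/2\le v'\cdot x+1 .$$
The right side exceeds $t^2$ with probability $e^{-\Omega(t^6)}\le n^{-16k}$. Fact 2 applies with $\Pi=H$ and $e^\kappa=n$. It gives total weight $n\,t^{O(k)}\le n^2$, up to error $n\,t^{O(k)}n^{-4k}\le n^{-3k}$. ∎

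**Theorem 4.** *Suppose that, under Gaussian marginals, one of the following can be learned in time $\mathcal T(d,1/\epsilon)$:*

*(a) halfspaces with $(1/2-1/d)$-Massart noise;*

*(b) homogeneous halfspaces with $1/2$-Massart noise.*

*Then for $10\le k\le c_0\ln n/\ln\ln n$, $k$-SLPN can be solved in time $\mathrm{poly}(n)\cdot\mathcal T(n^4,n^4)$. In particular, Assumption 1 implies $\mathcal T(d,d)\ge d^{\Omega(\log d/\log\log d)}$.*

*Proof.* (a) Apply Lemma 4 with $\tau=t$. Set $\alpha=n^{-3}$, $\mu=(1-\alpha)/2$ and $P=\mu+\alpha F$. Then $P\ge1/2+\alpha/4$ on $H$, and $P\le1/2-\alpha/4$ elsewhere. So $\mathcal D_P$ is $(1/2-1/d)$-Massart, and
$$\mathsf{opt}\le\mu-\alpha\gamma(H)/2\le\mu-4/d .$$
Claim 4 follows as before.

The row lift is an equal mixture of Lemma 2 for $-4\alpha G$ and fresh Gaussians with a label of mean $1/2-\alpha+2\alpha F$. The column lift is an equal mixture of Lemma 2 for $4\alpha G'$ and fresh Gaussians with a label of mean $1/2-\alpha$. Lemma 2 applies because $4\alpha n^2=4/n\le(1-2\nu)4^{-k}$.

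The null means are $P$ and $\mu$. Up to error $O(2^kn^{-3k})$, the planted means are $\mu+\alpha(F-G)$ and $\mu+\alpha G'$. This proves Claim 5, and the rest of the proof of Theorem 3 is unchanged.

(b) Carry out the construction in dimension $d-1$, and append an independent Gaussian coordinate $\xi$ to each example. If $\xi\in[1,1.1]$, use the lifts from (a) with threshold $\tau=t\xi$. Otherwise use fresh Gaussians and a fair label. The splittings do not depend on $\tau$, so the same comparison of four experiments applies.

The first experiment is $1/2$-Massart for the homogeneous halfspace $\{w\cdot x\ge t\xi\}$. In the last, the label depends only on $\xi$ and has conditional mean at most $1/2$. So there every hypothesis has error at least
$$\mu'=\mathbb Ey=\tfrac12-\tfrac\alpha2\Pr[1\le\xi\le1.1].$$
The label mean is also $\mu'$ in the first experiment, because $\mathbb EF=0$ for every $\tau$. There the target has error at most
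$$\mu'-\Omega\big(\alpha\,\gamma\{w\cdot x\ge1.1t\}\big)=\mu'-n^{-3.605-o(1)}\le\mu'-4/d .$$
Run Algorithm 1 with $\mu'$ in place of $\mu$. ∎

## 5 Conclusions and Open Problems

If sparse noisy parities are hard, then Gaussian halfspaces cannot be learned in polynomial time under any constant rate of Massart noise. Together with [DKK+22], this places the complexity at $\epsilon=1/d$ between $d^{\Omega(\log^{1/11}d)}$ and $d^{O(\log d)}$. We have not closed this gap, and we have not optimized the constant $1/11$.

Can a reduction give $d^{\Omega(\log(1/\epsilon))}$ for constant $\eta$ over the whole range of $\epsilon$? Our instances have noise on both sides of the halfspace. Does the same hardness hold when only one class is corrupted?

## References

[BBH18] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT 2018.

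[CKMY20] S. Chen, F. Koehler, A. Moitra, M. Yau. Classification under misspecification: halfspaces, generalized linear models, and evolvability. NeurIPS 2020.

[DDK+23] I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang, N. Zarifis. Near-optimal bounds for learning Gaussian halfspaces with random classification noise. arXiv:2307.08438.

[DGT19] I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS 2019.

[DK22] I. Diakonikolas, D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. COLT 2022.

[DKK+22] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. STOC 2022. arXiv:2108.08767.

[DKMR22] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. NeurIPS 2022.

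[DKR23] I. Diakonikolas, D. Kane, L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. ICML 2023.

[DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

[DKTZ20] I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Learning halfspaces with Massart noise under structured distributions. COLT 2020.

[GKK19] S. Goel, S. Karmalkar, A. Klivans. Time/accuracy tradeoffs for learning a ReLU with respect to Gaussian marginals. NeurIPS 2019.

[GVV22] A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. FOCS 2022.

[HJ26] J. Huang, B. Juba. Near-optimal cryptographic hardness of learning with homogeneous halfspaces under Gaussian marginals. arXiv:2604.26446.

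[KK14] A. Klivans, P. Kothari. Embedding hard learning problems into Gaussian space. RANDOM 2014.

[MN06] P. Massart, É. Nédélec. Risk bounds for statistical learning. Annals of Statistics, 2006.

[Nis93] N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.

[NT22] R. Nasser, S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. COLT 2022.

[Tie23] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT 2023.

[Val15] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. Journal of the ACM, 2015.

[ZSA20] C. Zhang, J. Shen, P. Awasthi. Efficient active learning of sparse halfspaces with arbitrary bounded noise. NeurIPS 2020.

[ZSWB22] I. Zadik, M. J. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. COLT 2022.

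## A Useful Properties

*Proof of Fact 1.* Write the halfspace as $\{v\cdot x>b\}$ with $\|v\|=1$. If $|b|>n$, a constant tree suffices. Otherwise write $v\cdot x-b=\sum_{i=1}^k\ell_i$, where $\ell_i=v_i\cdot x_i$, except that $\ell_1$ also includes $v_0x_0-b$.

Clip $\ell_i$ to $[-2n,2n]$, multiply by $n^{5k}$, and round down to an integer $m_i$. The event $\sum_im_i>0$ agrees with the halfspace outside a set of measure $2ke^{-n^2/2}+kn^{-5k}\le n^{-4k}$. We have $|m_i|<2^\Lambda$ for some $\Lambda=O(k\log n)$.

Put $S_l=\sum_i\lfloor m_i/2^l\rfloor$. Then $2S_l\le S_{l-1}\le2S_l+k$. Call level $l$ *open* if $-k\le S_l\le0$, which can be checked with $k+1$ equality tests. Level $\Lambda$ is open. Each of the conditions $S_l\ge1$ and $S_l\le-k-1$ passes to all lower levels. So binary search finds the least open level $l$.

If $l=0$, then $S_0\le0$. Otherwise $S_0>0$ exactly when $S_{l-1}\in[1,k]$, which takes $k$ more tests. The depth is $O(k\log\Lambda)=O(k\log t)$. ∎

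*Proof of Fact 2.* The value of the function at $x+v$ is
$$\mathbf 1_\Pi(x)\,Q(x)\,e^{\psi(x)},\qquad\psi(x)=v\cdot x+\|v\|^2/2 .$$
We make two replacements. Both use the fact that a complex exponential $e^{\mathrm i(\xi\cdot x+b)}$ has weight 1.

First, compose each linear form in $Q$ with the triangle wave of period $4t^3$ that equals the identity on $[-t^3,t^3]$. The Fourier coefficients of this wave have absolute sum $t^3$, so each new factor has weight $t^3$.

Second, replace $e^\psi$ by $e^{\kappa-|\psi-\kappa|}$. This has weight $e^\kappa$, because $e^{-|b|}=\mathbb Ee^{\mathrm i\xi b}$ for a standard Cauchy variable $\xi$.

Neither replacement increases absolute values. They change nothing outside a set of points $x$ of measure at most $n^{-8k}+20ke^{-t^6/2}\le2n^{-8k}$. Hölder's inequality gives $(\mathbb EQ^2)^{1/2}\le(20k)^{5k}$. Since $T_v$ preserves $\|\cdot\|_1$, Cauchy–Schwarz bounds the resulting error by $t^{O(k)}n^{-4k}$.

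Finally, replace $\mathbf 1_{\Pi+v}$ by a tree of depth $O(Jk\log t)$ from Fact 1. The tree has weight $t^{O(Jk)}$, and this adds error at most $e^\kappa t^{30k}Jn^{-4k}$. ∎

## B Omitted Proofs

Write $\mathbb E_i$ for the Gaussian average over $x_i$.

*Proof of Lemma 2.* Let $g$ be the real part of the function approximating $f$. The real part of a product of $k$ complex factors is a signed sum of at most $2^k$ real products. So
$$g=(1-2\nu)2^{-k}\,\mathbb E\prod_if_i$$
with real $f_i\in[-1,1]$.

Draw such a tuple and one block example $(z,\sigma)$. We suppress $x_0$ from the notation. For each position $(i,a)$, draw independent Gaussians $\xi,\xi'\in E_i$. Set $x_{i,a}=\xi$ with probability
$$\tfrac12+\tfrac14z_{i,a}\big(f_i(\xi)-f_i(\xi')\big),$$
and set $x_{i,a}=\xi'$ otherwise. Output $y=(1+\sigma)/2$.

Put $\bar f_i=(f_i-\mathbb E_if_i)/2$. Given $z_{i,a}$, the vector $x_{i,a}$ has density $1+z_{i,a}\bar f_i$ with respect to $\gamma$. The bits are independent and uniform, so the vectors are independent Gaussians for every tuple. Given the vectors, the bits are independent with means $\bar f_i(x_{i,a})$.

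In the planted case, averaging over the tuple shows that $\sigma$ has conditional mean $\tilde f=\prod_i(1-\mathbb E_i)g$. In the null case this mean is zero. The operator $\prod_i(1-\mathbb E_i)$ fixes $f$ and has norm at most $2^k$ on $L^1$. Hence $\|\tilde f-f\|_1\le2^k\zeta$. ∎

*Proof of Lemma 3.* By Fact 1, some tree $f$ of equality tests has $\|f-\mathbf 1_\Omega\|_1\le n^{-3k}$. Add at its root the test "$0=0$", which must pass for the tree to accept. Pad all paths to a common length $D=O(k^3\log t)$. Set $\delta=t^{-k}/(3D4^D)$.

**A noisy protocol.** Player $i$ holds $(x_0,x_i)$, and the players share random coins. In each round one player broadcasts a sign, which is flipped with probability $\nu$. All players hear the same sign.

A *trial* of the test $\sum_in_i=0$ runs as follows.

1. The coins give a uniform $\xi\in[0,1)$, and offsets $o_1,\dots,o_k\in\mathbb R/\mathbb Z$ that are uniform subject to having sum zero.
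2. Player $i$ broadcasts the first $\lceil\log_2(100k)\rceil$ binary digits of $\xi n_i+o_i\bmod1$. Each digit is repeated an odd number $O(\log k)$ of times, so that majority decoding recovers all digits with probability $0.9$.
3. The trial passes if the decoded numbers sum to within $1/100$ of an integer.

If $\sum_in_i=0$, the $k$ numbers are uniform subject to having sum zero, and the trial passes with probability at least $0.9$. Otherwise they are independent and uniform, and it passes with probability at most $0.14$. Thus the passing probability depends *only on the value of the test*.

Answer each test by the majority of $O(\log(1/\delta))$ independent trials. A test with value $q\in\{0,1\}$ is then answered "yes" with probability
$$\tilde q=\delta_0+(1-\delta_0-\delta_1)q,$$
for constants $\delta_0,\delta_1\le\delta$. The functions $\tilde q$, $1-\tilde q$ and $\tilde q-q$ have weights $1$, $2$ and $3\delta$.

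Let $\tilde f(x)$ be the probability that the protocol accepts. It has weight $3^D$. Telescoping along each of the $2^D$ paths shows that $\tilde f-f$ has weight $3D\delta4^D=t^{-k}$.

The number of rounds is
$$N=O(D^2k\log^2k)=O(t^{14/11}\log^4t).$$
On the other hand, $\ln(1/\rho)=\Omega(t^2/k^3)=\Omega(t^{16/11})$. In particular $2^N\rho\le1$.

Acceptance depends only on the transcript $\sigma\in\{\pm1\}^N$. Let $\pi$ be the fraction of accepting transcripts. On a uniform transcript, each trial passes independently with an explicit probability at most $0.03$. So $\pi$ can be computed by summing over the $2^D\le n$ leaves. The test at the root gives $\pi\le\delta$.

**The lift.** Fix $x_0$ and the coins. For a transcript $\sigma$, let $\phi_i^\sigma(x_i)\in\{\pm1\}^N$ list the signs that player $i$ sends when it hears $\sigma$, with $+1$ in the rounds where it is silent. For $z_1,\dots,z_k\in\{\pm1\}^N$, put
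$$\Gamma(\sigma\mid z_1,\dots,z_k)=\prod_{l=1}^N\frac{1+(1-2\nu)\,\sigma_l\prod_iz_i(l)}2 .$$
The protocol has $\Pr[\sigma\mid x]=\Gamma(\sigma\mid\phi_1^\sigma(x_1),\dots,\phi_k^\sigma(x_k))$. The function $\Gamma$ is also the law of the labels of $N$ planted examples, given the strings seen at the $k$ secret positions.

The lift draws the coins and $N$ block examples. It reads their labels as a transcript $\sigma$, and outputs $y=1$ if $\sigma$ is accepting. For each position $(i,a)$, let $z\in\{\pm1\}^N$ be the string seen there, and generate $x_{i,a}$ independently as follows.

1. With probability $2^N\rho$, draw $\xi$ from $\gamma$ conditioned on $R_i$. Keep it as $x_{i,a}$ if $\phi_i^\sigma(\xi)=z$.
2. If nothing was kept, draw $x_{i,a}$ from $\gamma$ conditioned on the complement of $R_i$.

**Its distribution.** Define commuting operators
$$X_ig=\mathbf 1_{R_i}\,g-\mathbf 1_{R_i^c}\,\frac{\mathbb E_i[\mathbf 1_{R_i}g]}{1-\rho},\qquad X=X_1\cdots X_k .$$
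Since $\mathbb E_iX_i=0$, every function $Xg$ is parity-like. Put $L_i(z,\xi)=2^N\mathbf 1[\phi_i^\sigma(\xi)=z]-1$. By construction, $x_{i,a}$ has density $1+X_iL_i(z,\cdot)$ with respect to $\gamma$.

The average of $L_i$ over a uniform $z$ is zero. At a non-secret position, $z$ is uniform and independent of $\sigma$ and of all other strings. These positions therefore give independent Gaussians, independent of everything else. In the null case this holds at every position and $\sigma$ is uniform, so $y$ has mean $\pi$.

In the planted case, the joint density of $\sigma$ and the vectors $x=(x_1,\dots,x_k)$ at the secret positions is
$$\mathbb E_{z_1,\dots,z_k}\Big[\Gamma(\sigma\mid z_1,\dots,z_k)\prod_i\big(1+X_iL_i(z_i,x_i)\big)\Big].$$
Expand the product over subsets of $[k]$. Averaging $\Gamma$ over any one $z_i$ gives $2^{-N}$, and each $L_i$ has average zero. So only the empty set and the full set contribute, and the density equals
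$$2^{-N}+X\,\mathbb E_z\Big[\Gamma\prod_iL_i\Big].$$
The same expansion without the operators gives $\Pr[\sigma\mid x]=2^{-N}+\mathbb E_z[\Gamma\prod_iL_i]$. Hence the joint density is
$$2^{-N}+X\big(\Pr[\sigma\mid\cdot\,]-2^{-N}\big)(x).$$
Summing over all $\sigma$ gives 1, so $x$ is exactly Gaussian for every choice of coins. Now sum over accepting $\sigma$ and average over the coins. This shows that $y$ has mean $\pi+K$, where $K=X(\tilde f-\pi)$ is parity-like.

**The error.** Let $\mathbf 1_R=\prod_i\mathbf 1_{R_i}$. Then
$$K-\mathbf 1_Rf=\mathbf 1_R(\tilde f-f-\pi)+(X-\mathbf 1_R)(\tilde f-\pi).$$
The first term has weight $2t^{-k}$.

The operator $X_i-\mathbf 1_{R_i}$ averages one factor over $\gamma$ conditioned on $R_i$, and multiplies by $-\mathbf 1_{R_i^c}\,\rho/(1-\rho)$. It thus multiplies weights by at most $2\rho$. So the second term has weight $((1+2\rho)^k-1)(3^D+1)\le t^{-k}$.

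Finally, $\Omega$ is row-rare, so $\|\mathbf 1_Rf-\mathbf 1_\Omega\|_1\le\|f-\mathbf 1_\Omega\|_1\le n^{-3k}$. ∎
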